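# DIRECT MULTISEARCH CAN MISS THE PARETO FRONT: COUNTEREXAMPLES AND TWO REMEDIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Direct multisearch (DMS) is a standard derivative-free method for multiobjective optimization. Its theory provides one stationary limit point, whereas experiments suggest that polling alone generates the whole Pareto front. We show that this fails for the method as originally tested: no search step, coordinate directions, and step sizes kept after a success and halved after a failure.

With the queue ordering of the list, there are two strongly convex quadratics on $\mathbb R^5$ and a starting point for which the list converges to a segment containing no Pareto critical point. Under bound constraints the failure is more general. For the largest-gap ordering, and for every ordering with bounded waiting times, there is a $C^1$-open set of problems in four variables on which the list, started at the center of the box, collapses to one noncritical point. This set contains linear and strongly convex problems. On related problems in $n$ variables, approaching a critical point takes, from most starting points, a number of iterations doubly exponential in $n$.

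We then give two changes to the filtering of dominated points which keep the coordinate directions and unsynchronized step sizes. The first is for unconstrained problems with locally Lipschitz gradients. The second admits bounds and any fair ordering. For smooth objectives with bounded sublevel sets, both produce an entirely Pareto critical limit front, which is the whole Pareto front if the objectives are pseudoconvex.

**Key words.** Multiobjective optimization, derivative-free optimization, direct multisearch, Pareto front, counterexamples, global convergence.

**AMS subject classifications.** 90C29, 90C30, 90C56.

## 1. Introduction.

The solution of a multiobjective problem is a set, and a method that uses no preferences should approximate all of it. Direct multisearch (DMS), introduced by Custódio, Madeira, Vaz, and Vicente [4], pursues this goal without derivatives or aggregation. It stores a list of nondominated points, each with its own step size, and polls around one of them at each iteration.

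The theory and the experiments in [4] are far apart. The theory gives one stationary limit point, provided that the refining directions are dense. The experiments use coordinate directions and no search step, and indicate that the list fills the whole Pareto front. To our knowledge, it has remained open whether the tested method has this property, even for linear or strongly convex quadratic objectives.

Later work has concentrated on stationarity. The complexity of computing one approximately critical point is studied in [3]. Linesearch methods that explore the entire list are analyzed in [9, 10]. DMulti-MADS [2] selects poll centers whose frame size is close to the largest one, and obtains several stationary limit points. Front descent [7] uses gradients to drive all points of the list to stationarity, and its authors leave the spread over the front as a question. For DMS itself, the choice of the poll center plays no role in the existing convergence theory [5, 13].

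We answer the question in the negative, and identify the cause.

- The list may converge to one point of a nontrivial Pareto set while all the hypotheses of [4, Theorem 4.9] hold (Proposition 3.1). The guarantee of one limit point is therefore sharp.
- Under bounds, the list may collapse to one noncritical point. This happens for both orderings tested in [4] and for every ordering with bounded waiting, and it persists under $C^1$ perturbations of the objectives (Theorem 4.1).
- Without constraints, the queue ordering may fill in a false front on strongly convex quadratics (Theorem 4.4).
- For smooth pseudoconvex objectives with bounded sublevel sets, changing the filter recovers the whole front with the same directions. Without constraints, it suffices not to cancel polls that are already scheduled (Theorem 5.3). With bounds, it suffices to filter each step size separately (Theorem 5.4).

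These failures have no analogue for one objective, where coordinate search solves such problems [8, 14]. They occur because a point with a small step size can remove a point with a large one, and the larger step size is then lost.

Our examples are self-similar, like McKinnon's example for the Nelder–Mead method [11]. Step sizes that shrink too fast also underlie the nonconvergence of probabilistic direct search [6]. The quadratic example is built on the biobjective Dennis–Woods function used in [3].

Section 2 specifies the algorithm and Section 3 follows it on a small example. Sections 4 and 5 contain the negative and the positive results, and Section 6 discusses their scope. One verification is placed in the Appendix.

We end the Introduction with terminology. We minimize $F=(f_1,\dots,f_m)$ over a closed box $\Omega\subseteq\mathbb R^n$, possibly all of $\mathbb R^n$. Vector inequalities are componentwise. A point $x$ *dominates* $y$ if $F(x)\le F(y)$ and $F(x)\ne F(y)$. The nondominated points of $\Omega$ form the *Pareto set*, and their images form the *Pareto front*. Sets converge in the Hausdorff distance. For smooth objectives, the stationarity notion of [4, Definition 4.7] reads as follows.

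**Definition 1.1.** *A point $x\in\Omega$ is Pareto critical if no $y\in\Omega$ satisfies $\nabla f_i(x)^\top(y-x)<0$ for all $i$.*

## 2. Direct multisearch and the ordering of the list.

We study the instance of DMS used in [4, Sections 3 and 6]. When step sizes are irrelevant, we identify a list with its set of points.

**Algorithm 2.1 (DMS with coordinate polling).**

**Initialization.** Take $x_0\in\Omega$ and $\alpha_0>0$. Set $L_0=\{(x_0;\alpha_0)\}$ and $D=(e_1,\dots,e_n,-e_1,\dots,-e_n)$.

**For** $k=0,1,2,\dots$

1. **Selection.** Use an ordering rule to pick $(x_k;\alpha_k)\in L_k$.
2. **Poll step.** Evaluate $F$ at the feasible points $x_k+\alpha_kd$, $d\in D$. Append those not already in the list, in the order of $D$ and with step size $\alpha_k$. Remove all dominated points to obtain $L_{k+1}$.
3. **Step size update.** If no appended point remains, the poll *fails* and the step size of $x_k$ is halved. Otherwise no step size changes.

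By transitivity of dominance, $L_k$ consists of the nondominated points among those evaluated so far. Hence a removed point never returns, and *a poll repeated with the same center and step size fails*. By induction, every pair $(x;\alpha)$ satisfies $x\in x_0+\alpha\mathbb Z^n$.

**The queue ordering.** The first point of the list is selected. If it survives the iteration, it is moved to the end [4, Section 6.1]. The run then divides into *passes*. Each point present at the start of a pass is polled once, unless it is removed first, and new points wait for the next pass.

**The gap ordering.** The list is sorted by each objective, and an endpoint of a largest gap between consecutive values is selected; see [4, Section 6.3] and [13, Section 2]. We allow any rule for breaking ties.

**Bounded waiting.** An ordering has *bounded waiting* if there is a nondecreasing function $W$, independent of the problem, such that each point of a list of size $N$ is selected or removed within the next $W(N)$ iterations. The ordering may use function values, step sizes, and the entire history. The queue ordering has $W(N)=N$.

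## 3. A worked example.

Consider the linear problem

$$\min\ \big(u+10(w_1+w_2),\ -u+10(w_1+w_2)\big)\quad\text{on}\quad[-4,4]\times[0,\tfrac23]\times[0,\tfrac43].\tag{3.1}$$

Its Pareto set is the segment $w=0$. We use the queue ordering and start, as in [4], at the center of the box with $\alpha_0=1$.

Suppose that the list is $\{(x;\alpha)\}$, where $x=(0,w)$ and $w$ is $\alpha(\frac13,\frac23)$ or $\alpha(\frac23,\frac13)$. This holds initially. With step size $\alpha$, lowering a component of $w$ is infeasible, and raising one is never accepted. Write $i$ for the point $x+i\alpha e_1$.

**Pass 1.** The list becomes $(1,-1,0)$.

**Pass 2.** The points $\pm2$ are added. The poll at $0$ fails, and its step size becomes $\alpha/2$. The list is $(2,1,-2,-1,0)$.

**Pass 3.** The points $\pm3$ are added, and the polls at $\pm1$ fail. Last comes the poll at $0$, for which lowering the larger component of $w$ is now feasible. This move decreases both objectives by $5\alpha$, so the new point dominates all the others.

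We are back in the initial situation with $\alpha/2$ in place of $\alpha$. Dense directions do not prevent this.

**Proposition 3.1.** *In this run, $L_k\to\{0\}$. The same lists are generated by an instance of [4, Algorithm 2.1] that satisfies all the hypotheses of [4, Theorem 4.9].*

*Proof.* The first claim has just been shown. For the second, let $\{d^j\}$ be dense in the set of vectors $d=(d_u,d_w)$ with $\|d\|_1=1$ and $d_w>0$. Add $d^j$ to $D$ during the three passes with $\alpha=2^{-j}$, and impose sufficient decrease with forcing function $\rho(t)=t^2/10$.

Since $10\|d_w\|_1>1-|d_u|$, the extra poll point is infeasible or dominated by one of the poll points along $\pm e_1$. Each point accepted above has its image at $\ell_\infty$ distance at least $\alpha>\rho(\alpha)$ from the region dominated by the list. So the lists are unchanged.

The failed polls at $x$ in Pass 2 form a refining subsequence converging to $0$. Its refining directions include every unit vector of the tangent cone $\mathbb R\times\mathbb R^2_+$. This cone has nonempty interior, $F$ is Lipschitz, and $\Omega$ is compact. □

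## 4. Nonconvergence analysis.

### 4.1. Collapse under bound constraints.

In Section 3, halving a step size made a very profitable move feasible. If the list cannot spread far before this move is tried, the move erases it. We now apply this idea to general orderings, and add a variable to make the limit noncritical.

Fix integers $R\ge3$ and $p\ge1$. Write $x=(u,w)\in\mathbb R^2\times\mathbb R^p$, and let $\Omega=[-B,B]^2\times\prod_{l=1}^p[0,b_l]$. Set

$$\eta(u)=Ru_1+(R-1)u_2,\qquad \sigma=\frac1{10R},\qquad C=6R^2,$$

$$F^R(x)=\eta(u)\,(1,-1)+\Big(\sigma u_2+C\sum_{l=1}^p l\,w_l\Big)(1,1).$$

Let $\mathcal U_R$ be the set of $C^1$ maps whose partial derivatives differ from those of $F^R$ by less than $\sigma/4$ on $\Omega$. This set is $C^1$-open. It contains the linear map $F^R$ and the strongly convex maps $F^R+\theta\|x\|^2(1,1)$ for small $\theta>0$.

**Theorem 4.1.** *Consider Algorithm 2.1 with $\alpha_0=1$, and with either the gap ordering or an ordering with bounded waiting. There is an integer $R\ge3$, depending only on the ordering, for which the following statements hold for every $F\in\mathcal U_R$. For the queue and gap orderings one can take $R=3$.*

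*(a) Let $p=2$, $B=2R+2$, and $b=(\frac23,\frac43)$, and let $x_0$ be the center of $\Omega$. Then $L_k$ converges to a single point, at distance at least $2$ from every Pareto critical point.*

*(b) Let $0<\varepsilon<1$, $B\ge8(R+1)/\varepsilon$, and $b=(1,\dots,1)$, and let $x_0$ be uniformly distributed in $\Omega$. With probability at least $1-\varepsilon$, all points of $L_k$ are at distance at least $1$ from every Pareto critical point for all*

$$k\le 2^{\lfloor\varepsilon2^{p-1}\rfloor}.$$

The proof uses three properties of a map $F\in\mathcal U_R$.

**(P1)** No point with $\|u\|_\infty<B$ is Pareto critical. Indeed, along $(R-1,-R,0)$ both objectives have derivative at most $-\sigma R+\sigma(2R-1)/4<0$.

**(P2)** Let $x,x'\in\Omega$ satisfy $x'-x=\alpha(\nu,0)$, with $\nu\in\mathbb Z^2$ and $0<\|\nu\|_1\le R$. Then

$$\|F(x')-F(x)-\alpha\eta(\nu)(1,-1)\|_\infty\le\tfrac54\sigma R\alpha=\alpha/8.$$

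The integer $\eta(\nu)$ is nonzero, because the integer zeros of $\eta$ are the multiples of $(R-1,-R)$. So neither point dominates the other.

**(P3)** The partial derivatives in $u$ are at most $R+1$ in absolute value. Those in $w_l$ lie in $[Cl-1,Cl+1]$.

In the next two lemmas, $x_0=(u^0,w^0)$ satisfies

$$\|u^0\|_\infty\le B-2R-2,\qquad w^0\in[0,1)^p.\tag{4.1}$$

We say that the run is *at level $j$* if the list is a single pair $((u,w);2^{-j})$ with

$$w=w^0\bmod 2^{-j}\ \ \text{(componentwise)},\qquad\|u-u^0\|_1\le2R(1-2^{-j}).$$

The run starts at level $0$.

**Lemma 4.2.** *For each ordering in Theorem 4.1, $R$ can be chosen as stated there so that the following holds. If the run is at level $j$, with list $\{(x;\alpha)\}$, then a pair with step size $\alpha/2$ is eventually selected. Until the first such poll is made, all list points have the same $w$ as $x$ and lie within $\ell_1$ distance $R\alpha$ of $x$.*

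*Proof.* Consider the iterations before any step size smaller than $\alpha$ is used. Lowering a component of $w$ is infeasible. Raising one gives a point that is infeasible or dominated by the poll center. So all list points have the form $x+\alpha(\nu,0)$ with $\nu\in\mathbb Z^2$. By (P2), $x$ survives while they all satisfy $\|\nu\|_1\le R$. No point can be polled three times with step size $\alpha$, since the second poll fails.

*Bounded waiting.* After $i$ such iterations the list has at most $1+4i$ points, all with $\|\nu\|_1\le i$. Put $T_1=1$, $T_{i+1}=T_i+W(1+4T_i)$, and $R=\max\{3,T_3\}$. If the first $T_3$ iterations all used step size $\alpha$, then $x$ would survive them and be selected three times. This is impossible.

*Queue ordering.* During the first three passes we have $\|\nu\|_1\le3$, and $x$ is selected once in each pass. So $R=3$ suffices.

*Gap ordering.* Let $R=3$, and label points by $\eta(\nu)=3\nu_1+2\nu_2$. The points listed below are feasible by (4.1) and have pairwise $\ell_1$ distances at most $3\alpha$. By (P2), they are mutually nondominated. Moreover, in either objective, each gap is within $\alpha/8$ of $\alpha$ times the difference of labels.

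After the first poll the labels are $-3,-2,0,2,3$, so only $0$ or $\pm2$ can be selected. Unless $0$ is first selected twice more, which proves the claim, one of $\pm2$ is polled. The two cases are analogous, so suppose it is $2$. The labels become

$$-3,-2,-1,0,2,3,4,5.$$

The largest gap now lies between $0$ and $2$. Both endpoints have been polled with step size $\alpha$, so further such polls fail and leave the gaps unchanged. Within three iterations, step size $\alpha/2$ is used. □

**Lemma 4.3.** *Let $R$ be as in Lemma 4.2. Suppose that the run is at level $j$ and that some component of $w^0$ has $(j+1)$st binary digit equal to $1$. Then the run reaches level $j+1$. In between, all list points have $w\in[0,2^{-j})^p$, and their $u$ is within $\ell_1$ distance $R2^{-j}$ of its value at level $j$.*

*Proof.* Let $\alpha=2^{-j}$, and let $y$ be the first center polled with step size $\alpha/2$. By hypothesis, $y$ has a component $w_l\in[\alpha/2,\alpha)$. Take the largest such $l$, and let $y'$ be the poll point obtained by lowering $w_l$.

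By (P3), both objectives at $y'$ are smaller than at $y$ by at least $(C-1)\alpha/2$. All list points, and all poll points with the same $w$ as $y$, lie within $\ell_1$ distance $2R\alpha$ of $y$. Their objective values are smaller than those at $y$ by at most $2R(R+1)\alpha$. Since $6R^2-1>4R(R+1)$ for $R\ge3$, the point $y'$ dominates them all.

By (P3), $y'$ also dominates the poll points that raise a component of $w$ or lower one of smaller index. The list therefore becomes $\{(y';\alpha/2)\}$. The same argument applies as long as some component of $w$ is at least $\alpha/2$. After at most $p$ such iterations, the run is at level $j+1$. □

*Proof of Theorem 4.1.* In (a), condition (4.1) holds, and in binary $w^0=(0.0101\ldots,\ 0.1010\ldots)$. So Lemma 4.3 applies at every level. Its bounds show that $L_k\to\{(u^*,0)\}$ with $\|u^*\|_1\le2R=B-2$. Now use (P1).

In (b), condition (4.1) fails with probability at most $2(2R+2)/B\le\varepsilon/2$. Let $J=\lfloor\varepsilon2^{p-1}\rfloor$. The probability that, in one of the first $J$ binary positions, all components of $w^0$ have digit $0$ is at most $J2^{-p}\le\varepsilon/2$.

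Outside these two events the run reaches level $J$, and until then $\|u\|_\infty\le B-2$ throughout the list. Afterwards all step sizes are at most $2^{-J}$. So $\|u\|_\infty\le B-1$ for another $2^J$ iterations, and (P1) completes the proof. □

In the runs of part (a), the step sizes in the list tend to zero together and never differ by more than a factor of two. Restricting the selection to step sizes within this factor of the largest would change nothing.

### 4.2. A false front without constraints.

The preceding mechanism relies on the bounds. A different one operates without them. For $x\in\mathbb R^5$, write $x_1,\dots,x_5$ for the coordinates, and put $s=x_4+x_5$ and $h=x_4-x_5$. Define

$$\begin{aligned}
q_1&=(x_2-3x_1)^2+3(2x_1+4x_3-s)^2+2(2x_3-s)^2,\\
q_2&=(x_2-3x_1)^2+2(5x_1+4x_3-s)^2+2(2x_3-s)^2,\\
f_1&=(h+1000)^2+(s-200)^2+q_1,\\
f_2&=(h-1000)^2+(s-200)^2+q_2.
\end{aligned}\tag{4.2}$$

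**Theorem 4.4.** *The quadratics $f_1,f_2$ in (4.2) are strongly convex. Apply Algorithm 2.1 on $\Omega=\mathbb R^5$, with the queue ordering, starting point $(0,0,-1,-1,-1)$, and $\alpha_0=1$. Then $L_k$ converges to the segment*

$$\Sigma=\{(0,0,0,t,-t):|t|\le1\},$$

*whose distance to the set of Pareto critical points exceeds $80$.*

To make progress, the algorithm must increase $s$, and its polls do generate points with larger $s$. However, before the most advanced points reach the head of the queue, they are replaced by slightly better copies, which go to the end. The first three variables keep this happening until points with half the step size catch up and remove them. The process then repeats at half the scale.

*Proof.* If the quadratic part of $f_i$ vanishes at $x$, then successively $h=s=0$, $x_3=0$, $x_1=0$, and $x_2=0$. This gives strong convexity. Lemma A.1 in the Appendix shows that $L_k\to\Sigma$.

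By Gordan's theorem and convexity, a Pareto critical point minimizes $\lambda f_1+(1-\lambda)f_2$ for some $\lambda\in[0,1]$. Minimizing first over $x_1,x_2,x_3$ leaves a function of $h$ plus $(s-200)^2+\kappa s^2$, with $\kappa\ge0$. The choice $x_1=-s/4$, $x_2=3x_1$, $x_3=s/2$ shows that $\kappa\le3/4$. So every critical point has $s=200/(1+\kappa)>114$. On $\Sigma$ we have $s=0$, and $114/\sqrt2>80$. □

**Initialization on the diagonal.** The best variants in [4] start from $n$ equally spaced points on the diagonal of the box. For $n=5$, one of these is the center. If (4.2) is posed on a large cube centered at the starting point, the center dominates the other four, and the run is unchanged. In Theorem 4.1(a), the same is achieved by introducing a fifth variable $v\in[-1,1]$ and adding a large multiple of $v^2$ to both objectives.

## 5. Convergence analysis of two remedies.

One might attribute these failures to the use of finitely many directions. We now show that the same directions suffice once the filter is changed.

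**Assumption 5.1.** *Each $f_i$ is continuously differentiable near $\Omega$ and has bounded sublevel sets in $\Omega$.*

### 5.1. A criterion for recovering the front.

In both variants, $L_k$ is the set of nondominated points among the feasible points evaluated so far. It lies in the compact set

$$\mathcal L=\bigcup_i\{x\in\Omega:f_i(x)\le f_i(x_0)\}.$$

Let $S$ be the closure of the set of all feasible evaluated points. The *limit front* is the set of nondominated vectors of $F(S)$. Recall that $f$ is *pseudoconvex* if $f(y)<f(x)$ implies $\nabla f(x)^\top(y-x)<0$.

For $r\in\mathbb R^m$ we use the reference point function (cf. [15])

$$\varphi_r(x)=\sum_{i=1}^m\max\{f_i(x)-r_i,0\}^2.$$

It appears only in the analysis. Since it is nondecreasing in each objective value,

$$\min_{L_k}\varphi_r\ \downarrow\ \inf_S\varphi_r.\tag{5.1}$$

**Proposition 5.2.** *Let Assumption 5.1 hold. Suppose that for every $r\in\mathbb R^m$ there is a minimizer $x_r$ of $\varphi_r$ over $S$ such that*

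$$\nabla\varphi_r(x_r)^\top(x-x_r)\ge0\quad\text{for all }x\in\Omega.\tag{5.2}$$

*Then the following statements hold.*

*(i) Every vector $y$ of the limit front is the image of a Pareto critical point in $S$, and $\operatorname{dist}(y,F(L_k))\to0$.*

*(ii) If the $f_i$ are pseudoconvex, the limit front is the whole Pareto front.*

*(iii) If the $f_i$ are strictly convex, $L_k$ converges to the Pareto set.*

*Proof.* (i) Take $r=y-\varepsilon(1,\dots,1)$ with $\varepsilon>0$. Since $y\in F(S)$, we have $\varphi_r(x_r)\le m\varepsilon^2$. Since $y$ is nondominated in $F(S)$, we have $\varphi_r(x_r)>0$. So the weights $\max\{f_i(x_r)-r_i,0\}$ in $\nabla\varphi_r(x_r)$ can be normalized to sum to one.

Let $\varepsilon\to0$ along a sequence on which these weights and the bounded points $x_r$ converge, to $\lambda$ and $\bar x\in S$. Then $F(\bar x)\le y$, so $F(\bar x)=y$. By (5.2), $\sum_i\lambda_i\nabla f_i(\bar x)^\top(x-\bar x)\ge0$ for all $x\in\Omega$. Hence $\bar x$ is Pareto critical.

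By (5.1), there are $z_k\in L_k$ with $\varphi_y(z_k)\to0$. Every limit point $z$ of $\{z_k\}$ satisfies $F(z)\le y$, hence $F(z)=y$. Thus $F(z_k)\to y$.

(ii) Let $x\in\Omega$ and $r=F(x)$. For each $i$ with $f_i(x_r)>r_i$, pseudoconvexity gives $\nabla f_i(x_r)^\top(x-x_r)<0$. By (5.2), there is no such $i$. So $F(x_r)\le F(x)$. As $x$ was arbitrary, $F(S)$ and $F(\Omega)$ have the same nondominated vectors.

(iii) By strict convexity, a point $x$ of the Pareto set is the only point of $\Omega$ with image $F(x)$. So the points $z_k$ found in (i) for $y=F(x)$ converge to $x$. The functions $\operatorname{dist}(\cdot,L_k)$ are $1$-Lipschitz, and hence tend to zero uniformly on the bounded Pareto set.

Conversely, let $\bar x$ be a subsequential limit of points $v_k\in L_k$. If some $x$ dominated $\bar x$, then $x'=(x+\bar x)/2$ would be strictly better than $\bar x$ in every objective. By (5.1) and the proof of (ii), there are $z_k\in L_k$ with $\varphi_{F(x')}(z_k)\to0$. Then $z_k$ would dominate $v_k$ for some $k$, which is impossible. □

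### 5.2. Completing each pass.

In Theorem 4.4, scheduled polls are repeatedly cancelled. The first remedy forbids this.

**Complete passes.** *Run Algorithm 2.1 in passes. Every pair present at the start of a pass is polled once during that pass, in any order, even if it has meanwhile been removed from the list. New pairs wait for the next pass.*

Sweeps of this kind are used in Pareto local search [1] and in the linesearch methods of [9, 10]. The difficulty in the analysis is that the step sizes are unrelated. The best point for $\varphi_r$ may be overtaken by a point with a much smaller step size. We show that the *decrease per pass* is nevertheless almost conserved.

**Theorem 5.3.** *Let $\Omega=\mathbb R^n$, let Assumption 5.1 hold, and let the gradients $\nabla f_i$ be locally Lipschitz. Then DMS with complete passes satisfies (i)–(iii) of Proposition 5.2, for every $x_0$ and $\alpha_0$.*

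*Proof.* First, the largest step size in the list tends to zero, by the lattice argument of [14]. Indeed, fix $\bar\alpha=2^{-j}\alpha_0$. A successful poll with step size at least $\bar\alpha$ adds a point of the finite set $\mathcal L\cap(x_0+\bar\alpha\mathbb Z^n)$, and no point is added twice. After the last such poll, no pair with step size at least $\bar\alpha$ is added, and every remaining step size of that magnitude is halved in each pass.

Fix $r$ and write $\varphi=\varphi_r$. Let $\Lambda>0$ be a Lipschitz constant of $\nabla\varphi$ on a ball containing all evaluated points. Let $(z_t;\beta_t)$ minimize $\varphi$ over the list at the start of pass $t$, and put

$$\Delta_t=\varphi(z_t)-\varphi(z_{t+1})\ge0.$$

Since $\varphi\ge0$, we have $\sum_t\Delta_t<\infty$.

Suppose that $\|\nabla\varphi(z_t)\|_\infty\ge g>0$ for all $t\ge t_0$. Increase $t_0$ so that also $\beta_t\le g/\Lambda$ for $t\ge t_0$. As $z_t$ is polled in pass $t$,

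$$\Delta_t\ge g\beta_t-\tfrac12\Lambda\beta_t^2\ge\tfrac12g\beta_t>0.\tag{5.3}$$

So $z_{t+1}$ was first generated in pass $t$. Thus $z_{t+1}=y+\beta_{t+1}d$, where $d\in D$ and $y$ belonged to the list at the start of that pass. In particular, $\varphi(y)-\varphi(z_{t+1})\ge\Delta_t$.

In pass $t+1$ the same move is tried from $z_{t+1}$. The second difference of $\varphi$ along this move is at most $\Lambda\beta_{t+1}^2$. Therefore

$$\Delta_{t+1}\ge\varphi(z_{t+1})-\varphi(z_{t+1}+\beta_{t+1}d)\ge\Delta_t-\Lambda\beta_{t+1}^2\ge\Delta_t-c\Delta_{t+1}^2,$$

where $c=4\Lambda/g^2$ and the last step uses (5.3). It follows that

$$\frac1{\Delta_t}\ge\frac1{\Delta_{t+1}(1+c\Delta_{t+1})}\ge\frac1{\Delta_{t+1}}-c.$$

Hence $\Delta_t\ge(\Delta_{t_0}^{-1}+c(t-t_0))^{-1}$, which contradicts $\sum_t\Delta_t<\infty$.

So a subsequence of $\{z_t\}$ converges to a point $x_r\in S$ with $\nabla\varphi(x_r)=0$. By (5.1), this point minimizes $\varphi$ over $S$, and Proposition 5.2 applies. □

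The restriction to $\Omega=\mathbb R^n$ is needed. In Section 3 no poll is ever cancelled, so complete passes in queue order produce the same collapse.

### 5.3. Filtering each step size separately.

The second remedy prevents a point with a small step size from removing or blocking a point with a larger one.

**Graded filter.** *Keep a pool of pairs, into which $(x_0;\alpha_0)$ is admitted first. At each iteration, take a pair $(x;\alpha)$ out of the pool. Offer, one at a time, the feasible pairs $(x+\alpha d;\alpha)$, $d\in D$, and the pair $(x;\alpha/2)$. An offered pair $(y;\beta)$ is admitted unless some previously admitted pair $(y';\beta)$ has $F(y')\le F(y)$. Upon admission, the pairs in the pool that have step size $\beta$ and are dominated by $y$ are deleted.*

An ordering is *fair* if each pair in the pool is eventually selected or deleted. Every ordering with bounded waiting is fair. Thus the next theorem locates the obstruction of Theorem 4.1 in the comparison of points with different step sizes.

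**Theorem 5.4.** *Let $\Omega$ be any closed box and let Assumption 5.1 hold. Then DMS with the graded filter satisfies (i)–(iii) of Proposition 5.2, for every fair ordering and every $x_0\in\Omega$ and $\alpha_0>0$.*

*Proof.* Let $E_j$ be the set of points ever admitted with step size $\tau_j=2^{-j}\alpha_0$. These points lie in $x_0+\tau_j\mathbb Z^n$, and each later one improves on the first in some objective. So $E_j$ is finite. Let $N_j$ be its nondominated subset.

A pair $(x;\tau_j)$ with $x\in N_j$ is never deleted, so it is selected. This has two consequences.

1. For each feasible $x+\tau_jd$, there is $y\in N_j$ with $F(y)\le F(x+\tau_jd)$. That is, $N_j$ is a Pareto local optimum set in the sense of [12].
2. There is $y\in N_{j+1}$ with $F(y)\le F(x)$.

By the second property, every $N_j$ contains a point $y$ with $F(y)\le F(x_0)$. Hence $\emptyset\ne N_j\subseteq\mathcal L$.

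Let $z_j$ minimize $\varphi_r$ over $N_j$. The values $\varphi_r(z_j)$ are nonincreasing. They tend to $\inf_S\varphi_r$, because every feasible evaluated point is offered with some step size. Pass to a subsequence with $z_j\to x_r$.

If $d\in D$ is a feasible direction at $x_r$, then $z_j+\tau_jd\in\Omega$ for large $j$, since $\Omega$ is a box. The first property gives $\varphi_r(z_j+\tau_jd)\ge\varphi_r(z_j)$, and the mean value theorem yields $\nabla\varphi_r(x_r)^\top d\ge0$. These directions generate the cone of feasible directions at $x_r$. So (5.2) holds. □

## 6. Conclusions.

In the form originally tested, DMS need not generate the Pareto front, or approach any point of it, even for linear or strongly convex quadratic objectives. Under bounds, no ordering with bounded waiting repairs this. Changing the filter does, for smooth pseudoconvex objectives with bounded sublevel sets, and it needs neither dense directions nor aggregation.

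The counterexamples concern Algorithm 2.1 in exact arithmetic. An implementation that stops selecting points whose step size is below a tolerance leaves these runs when that tolerance is reached. It must then cover the remaining distance with steps of the order of the tolerance.

Several questions remain open. We have not treated search steps or the expansion of step sizes after a success. Theorem 4.4 uses a special starting point and the queue ordering. We do not know whether unconstrained failure can occur on an open set of problems and starting points, or with the gap ordering. Finally, Theorems 5.3 and 5.4 give no convergence rates.

## Appendix A. The run on problem (4.2).

We divide the run into stages $j=0,1,\dots$. In stage $j$, put $\delta=2^{-j-1}$. A point has *column* $h/\delta$, *height* $s/\delta$, and *type* $(x_1,x_2,x_3,s)/\delta$. Step sizes are measured in units of $\delta$, and $q=(q_1,q_2)$ in units of $\delta^2$. By homogeneity, $q$ then depends only on the type.

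The following types occur. Here $1\le i\le4$ and $a_i=(2i-8)^2$, so that $(a_1,\dots,a_4)=(36,16,4,0)$.

| Name | Type | $q$ |
|---|---|---|
| $X$ | $(0,0,-2,-4)$ | $(48,32)$ |
| $G_i$ | $(2,2i-2,-2,-4)$ | $(a_i,\ a_i+72)$ |
| $Y$ | $(0,0,-1,-4)$ | $(8,8)$ |
| $P$ | $(0,0,-2,-3)$ | $(77,52)$ |
| $Q$ | $(0,0,-1,-3)$ | $(5,4)$ |
| $A_0$ | $(0,0,-2,-2)$ | $(116,80)$ |
| $A_i$ | $(2,2i-2,-2,-2)$ | $(a_i+20,\ a_i+40)$ |
| $Z$ | $(0,0,-1,-2)$ | $(12,8)$ |

Let $H_j=\{c\in4\mathbb Z:|c|\delta<2\}$. We say that the list is in *state $j$* if it consists of:

- one point of type $X$, with step size $2$, in each column of $H_j$;
- possibly some *leftover* points of type $(0,0,-2,-6)$, each preceded in the queue by an $X$ whose column differs from its own by $2$.

The initial list is in state $0$.

**Lemma A.1.** *Five passes take the list from state $j$ to state $j+1$. During these passes, every column of $H_j$ is occupied, and all list points satisfy $|h|\le2$ and $|x_1|,|x_2|,|x_3|,|s|\le6\delta$. Consequently $L_k\to\Sigma$.*

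*Proof.* A move along $\pm e_1,\pm e_2,\pm e_3$ preserves column and height. The resulting values of $q$ are listed below, where $b_i=(2i-14)^2$, $c_i=(2i-2)^2$, $a_0=64$, and $a_5=4$.

| Center, step size | $+e_1$ | $-e_1$ | $\pm e_2$ | $+e_3$ | $-e_3$ |
|---|---|---|---|---|---|
| $X$, 2 | $G_1$ | $(228,428)$ | $(52,36)$ | $(80,64)$ | $(464,320)$ |
| $G_i$, 2 | $(b_i+48,\,b_i+512)$ | $(c_i+48,\,c_i+32)$ | $(a_{i\pm1},\,a_{i\pm1}+72)$ | $(a_i+224,\,a_i+424)$ | $(a_i+224,\,a_i+40)$ |
| $X$, 1 | $(21,11)$ | $(117,171)$ | $(49,33)$ | $Y$ | $(200,136)$ |
| $Y$, 1 | $(29,67)$ | $(29,67)$ | $(9,9)$ | $(80,64)$ | $X$ |
| $Q$, 1 | $(14,43)$ | $(38,83)$ | $(6,5)$ | $(45,36)$ | $P$ |

A move of size $\beta$ along $e_4$ or $e_5$ raises the height by $\beta$ and changes the column by $+\beta$ or $-\beta$. From the five centers in the table, these moves give the types $A_0$, $A_i$, $P$, $Q$, and $Z$, respectively.

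The moves along $-e_5$ and $-e_4$ reach the same two columns at a lower height. Their values of $q$ are, respectively, $(20,16)$, $(a_i+20,a_i+136)$, $(29,20)$, $(21,20)$, and $(8,8)$.

**Comparisons.** All these points, and the leftovers, have integer column and height. They satisfy $|h|\le2$ and $-6\delta\le s\le-2\delta$. Their unscaled values of $q_1$ and $q_2$ lie between $0$ and $700\delta^2\le350\delta$.

Between different columns, the terms $(h\pm1000)^2$ change in opposite senses, each by at least $1996\delta$. The term $(s-200)^2$ varies by at most $4\delta(400+8\delta)\le1616\delta$, and it falls by at least $400\delta$ when the height increases. Since $1996>1616+350$ and $400>350$, we obtain three rules.

1. Points in different columns are incomparable.
2. Within a column, a higher point dominates a lower one.
3. At equal column and height, dominance is decided by $q$.

In particular, moves along $-e_4$ and $-e_5$ are never accepted. Within a column, each point in the chains

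$$G_1,G_2,G_3,G_4;\qquad A_0,A_1,A_2,A_3,A_4,Z;\qquad X,Y;\qquad P,Q$$

dominates its predecessors. The points $G_1,G_2,G_3$ are incomparable with $X$, and $G_3,G_4$ are incomparable with $Y$.

In the passes below, $X$ or $Y$ is present in the column whenever a $G_i$ is polled. The second table then shows that the only moves accepted in the first three variables are:

- $X\to G_1$, with step size $2$;
- $G_i\to G_{i+1}$, for $i\le3$;
- $X\to Y$, with step size $1$.

These moves are along $e_1$, $e_2$, and $e_3$. So their results enter the queue before the results of the moves along $e_4$ and $e_5$.

**Blocks.** The descendants of the $X$ in column $c\in H_j$ form a contiguous block of the queue at the start of each pass, and the blocks keep their order. This block only involves the columns $c,c\pm1,c\pm2$. The outer columns $c\pm2$ may be shared with a neighboring block. We assign each shared column to the block that comes first.

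In Passes 1–4 below, the later block generates in a shared column only the point just placed there by the earlier block, or points dominated by it. In Pass 5 it finds $Z$ there, and generates only $Z$ or points dominated by $Z$. So the later block never changes that column. We may therefore follow a single block. The symbol $\mathbf A_i$ denotes the points of type $A_i$ in the outer columns assigned to it.

**Pass 1.** Polling $X$ adds $G_1$ and $\mathbf A_0$. By rule 2 and the definition of state $j$, every leftover is removed before its turn. The block becomes
$$G_1,\ \mathbf A_0,\ X.$$

**Pass 2.** Polling $G_1$ replaces it by $G_2$, and replaces $\mathbf A_0$ by $\mathbf A_1$. The repeated poll at $X$ fails, so its step size becomes $1$. The block becomes
$$G_2,\ \mathbf A_1,\ X.$$

**Pass 3.** Polling $G_2$ replaces it by $G_3$, and $\mathbf A_1$ by $\mathbf A_2$. Polling $X$ replaces it by $Y$ and adds a $P$ in each of the columns $c\pm1$, all with step size $1$. The block becomes
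$$G_3,\ \mathbf A_2,\ Y,\ P,\ P.$$

**Pass 4.** Polling $G_3$ replaces it by $G_4$, and $\mathbf A_2$ by $\mathbf A_3$. Polling $Y$ replaces each $P$ by a $Q$. The block becomes
$$G_4,\ \mathbf A_3,\ Q,\ Q,\ Y.$$

**Pass 5.** Polling $G_4$ replaces $\mathbf A_3$ by $\mathbf A_4$. Then the two points $Q$ are polled. After these polls, the columns $c-2,c,c+2$ each contain a $Z$ with step size $1$, and $G_4$, $\mathbf A_4$, and $Y$ have been removed. Both points $Q$ remain, behind the $Z$ in column $c$.

Now halve $\delta$. Each $Z$ becomes an $X$ with step size $2$, and these points occupy exactly the columns of $H_{j+1}$. Each $Q$ becomes a leftover, preceded by an $X$ at column distance $2$. This is state $j+1$.

The bounds in the lemma can be read from the first table. Since the sets $\delta H_j$ converge to $[-2,2]$, it follows that $L_k\to\Sigma$. □
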